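\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{\bfseries Divergences are enough:\\ A short proof that scalars are universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Many symmetry-preserving models write their output as a combination of the input vectors, with coefficients computed from inner products.
Villar, Hogg, Storey-Fisher, Yao and Blum-Smith justified this form for the orthogonal and Lorentz groups by appealing to the First Fundamental Theorem of invariant theory.
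We give a direct proof.
The operator $h\mapsto\sum_t(\dv_t h)\,v_t$ is injective on equivariant polynomial maps, as one sees from a single monomial, and so it is surjective.
The argument takes about a page, treats all dimensions and signatures together, and proves the First Fundamental Theorem along the way.
We also treat non-polynomial maps.
For continuous Lorentz-equivariant maps the published statement needs an exception at lightlike hyperplanes; we give a counterexample and prove the corrected statement.
\end{abstract}

\section{Introduction}

A model of a physical system should not depend on the frame in which the data were recorded.
One way to guarantee this is to let the model compute only with inner products, and to use the results as weights for the input vectors.
Villar et al.~\cite{villar} showed that this restriction loses no expressive power.
The difficult part of their result concerns polynomials, and they deduce it from Weyl's First Fundamental Theorem (FFT).
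Here we prove it with the chain rule and linear algebra.

Fix $\Lambda=\diag(\eta_1,\dots,\eta_d)$ with $\eta_a=\pm1$.
Put $\inner uv=u^\top\Lambda v$ and $G=\{Q:Q^\top\Lambda Q=\Lambda\}$.
The choice $\Lambda=I$ gives O($d$).
The choice $\Lambda=\diag(1,-1,\dots,-1)$, with $d\ge2$, gives the Lorentz group, so for us $d$ includes the time coordinate.
We identify a tuple $(v_1,\dots,v_n)$ with the $d\times n$ matrix $V$ having these columns.
Its Gram matrix is $V^\top\Lambda V=(\inner{v_i}{v_j})_{i,j}$.

\begin{definition}
A function $f:(\R^d)^n\to\R$ is \emph{invariant} if $f(QV)=f(V)$, and a map $h:(\R^d)^n\to\R^d$ is \emph{equivariant} if $h(QV)=Q\,h(V)$, for all $V$ and all $Q\in G$.
\end{definition}

\paragraph{Our contributions:}
Every map of the form
\begin{equation}\label{eq.main}
h(V)=\sum_{t=1}^n g_t(V^\top\Lambda V)\,v_t
\end{equation}
is equivariant. We give a self-contained proof of the converse.

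\begin{theorem}\label{thm.main}
Let $h:(\R^d)^n\to\R^d$ be equivariant.
\begin{enumerate}
\item[(a)] If $h$ is polynomial, then \eqref{eq.main} holds with polynomials $g_t$. This is true for every $\Lambda$.
\item[(b)] If $G=\mathrm O(d)$, then \eqref{eq.main} holds for some functions $g_t$, with no regularity assumed of $h$.
\item[(c)] If $G$ is the Lorentz group and $h$ is continuous, then $h=\sum_t f_t\,v_t$ with invariant $f_t$.
If $n<d$, there are $g_t$ for which \eqref{eq.main} holds everywhere.
If $n\ge d$, there are $g_t$ for which it holds whenever $\spn V$ is not a lightlike hyperplane, that is, not of the form $u^\perp$ with $u\ne0$ and $\inner uu=0$.
\end{enumerate}
\end{theorem}

This is the main result of \cite{villar} (equation (3) and Propositions 4 and 8 there), with one difference: the last clause of (c) is stated there without an exception.
In that form it is false for every $n\ge d\ge2$ (Proposition~\ref{prop.counter}).

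Section~\ref{sec.related} compares our proof with earlier ones.
Section~\ref{sec.maps} contains the complete proofs of (a) and (b).
Sections~\ref{sec.examples} and~\ref{sec.howmany} give examples and a formula for the coefficients, and Section~\ref{sec.limits} gives the counterexample.
Part (c) is proved in Appendix~\ref{app.lorentz}, and the other groups of \cite{villar} are treated in Appendix~\ref{app.other}.

\section{Related work}\label{sec.related}

\paragraph{From invariants to equivariant maps:}
The proof of (a) in \cite{villar} applies the FFT to the function $\inner{h(V)}{y}$ of $n+1$ vectors, and reaches the Lorentz group by complexification.
Blum-Smith and Villar~\cite{bsv} explain this method in general and attribute it to Malgrange.
We go the other way: the statement about vectors is proved first, and the FFT follows from it.
For (b) we keep the reflection argument of \cite{villar}, and prove it again for completeness.

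\paragraph{Proofs of the First Fundamental Theorem:}
Weyl~\cite{weyl} uses Capelli's identity and an induction on the dimension.
Atiyah, Bott and Patodi~\cite{abp} reduce to the FFT for the general linear group.
Schrijver~\cite{schrijver} combines that theorem with Haar measure and the Stone--Weierstrass theorem.
The recent elementary account~\cite{dfk} goes through Weyl's polarization theorem and the representation theory of the general linear group.

The shortest earlier proof we know is probabilistic.
(We recall an argument of this kind from \cite[Appendix~A]{kmw}, but have not rechecked the attribution.)
Let $T$ be an O($d$)-invariant tensor orthogonal to all products of Kronecker deltas, and let $Z$ be a standard Gaussian matrix.
Wick's formula gives $\mathbb E\inner{T}{Z^{\otimes k}T}=0$, while the polar decomposition of $Z$ shows that the integrand is positive unless $T=0$.
To obtain (a) from this, one must still translate equivariant polynomials into invariant tensors, and then transfer the result to indefinite signature.
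Our proof needs neither of these reductions, and it uses no integration, matrix decomposition or positive definite form.

\paragraph{Sources of the ingredients:}
Differentiating along a rotation and contracting an index is the textbook way to find isotropic tensors of low order~\cite{hodge}.
Isotropic tensors of all orders are treated in \cite{ado}, which we were unable to consult.
The operators $E_{ab}$ below are the classical polarization operators, applied to the rows of $V$.
The shift $d-a$ in \eqref{eq.triangular} is familiar from Capelli's identity and from Green's characteristic identity for the matrix $(E_{ab})$~\cite{green}; we use neither identity.
What we have not found elsewhere is the observation that equivariance makes this one first-order operator triangular with nonzero diagonal, and that this suffices for the theorem.

\section{Equivariant maps}\label{sec.maps}

Write $x_{at}$ for the $a$th coordinate of $v_t$, write $h_a$ for the $a$th coordinate of $h$, and let $e_1,\dots,e_d$ be the standard basis.

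\paragraph{Polynomial maps:}
For a polynomial map $h$ define
\[
\dv_t h=\sum_{b=1}^d\frac{\partial h_b}{\partial x_{bt}},
\qquad
Dh=\sum_{t=1}^n(\dv_t h)\,v_t .
\]

\begin{lemma}\label{lem.key}
If $h$ is a nonzero equivariant polynomial map, then $Dh\ne0$.
\end{lemma}

\begin{proof}
Put $E_{ab}=\sum_t x_{at}\,\partial/\partial x_{bt}$, so that $(Dh)_a=\sum_b E_{ab}h_b$.
For $a\ne b$ let $A=e_be_a^\top-\eta_a\eta_b\,e_ae_b^\top$.
Since $\Lambda A$ is antisymmetric, $\exp(sA)\in G$.
Differentiating the $b$th coordinate of $h(\exp(sA)V)=\exp(sA)\,h(V)$ at $s=0$ gives
\[
E_{ab}h_b-\eta_a\eta_b\,E_{ba}h_b=h_a .
\]
Use this to rewrite the $d-a$ terms of $(Dh)_a$ that have $b>a$:
\begin{equation}\label{eq.triangular}
(Dh)_a=(E_{aa}+d-a)\,h_a+\sum_{b<a}E_{ab}h_b+\sum_{b>a}\eta_a\eta_b\,E_{ba}h_b .
\end{equation}

Give each variable $x_{it}$ the weight $i$, and each monomial the sum of the weights of its factors.
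Among all monomials occurring in $h_1,\dots,h_d$, choose one of least weight and call it $m$.
Say it occurs in $h_a$ with coefficient $c\ne0$, and has degree $\ell$ in $x_{a1},\dots,x_{an}$.
Equivariance under the reflection of the $a$th axis makes $h_a$ odd in these variables, so $\ell\ge1$.

Both sums in \eqref{eq.triangular} involve only operators $E_{ij}$ with $i>j$.
These raise the weight, so neither sum contains $m$.
The operator $E_{aa}$ multiplies each monomial by its degree in $x_{a1},\dots,x_{an}$.
Hence the coefficient of $m$ in $(Dh)_a$ is $(\ell+d-a)\,c\ne0$.
\end{proof}

\begin{proposition}\label{prop.div}
Every equivariant polynomial map $h$, homogeneous of degree $k$, equals $\sum_t f_t\,v_t$ for invariant polynomials $f_t$ that are zero or homogeneous of degree $k-1$.
\end{proposition}

\begin{proof}
Let $H_k$ be the finite-dimensional space of such maps.
For $h\in H_k$, the Jacobian $J_t$ of $h$ with respect to $v_t$ satisfies $J_t(QV)=Q\,J_t(V)\,Q^{-1}$ by the chain rule.
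So its trace $\dv_t h$ is invariant, and $D$ maps $H_k$ to itself.
By Lemma~\ref{lem.key}, $D$ is injective on $H_k$, hence bijective.
Take $f_t=\dv_t(D^{-1}h)$.
\end{proof}

\begin{proposition}[First Fundamental Theorem]\label{prop.fft}
Every invariant polynomial $f$ is a polynomial in the $\inner{v_i}{v_j}$.
\end{proposition}

\begin{proof}
Since $G$ acts linearly, we may assume that $f$ is homogeneous of degree $k$.
We induct on $k$, the case $k=0$ being trivial.
Let $\nabla_jf$ be the gradient with respect to $v_j$.
The chain rule and $(Q^\top)^{-1}=\Lambda Q\Lambda$ show that $\Lambda\nabla_jf$ is equivariant.
By Proposition~\ref{prop.div} it equals $\sum_t f_{jt}\,v_t$, with each $f_{jt}$ invariant and either zero or of degree $k-2$.
Euler's identity gives
\[
k f=\sum_j\inner{v_j}{\Lambda\nabla_jf}=\sum_{j,t}f_{jt}\,\inner{v_j}{v_t},
\]
and the induction hypothesis applies to the $f_{jt}$.
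\end{proof}

The homogeneous parts of an equivariant polynomial map are equivariant, so Propositions~\ref{prop.div} and~\ref{prop.fft} prove Theorem~\ref{thm.main}(a).

\paragraph{Arbitrary maps:}
Call $V$ \emph{nondegenerate} if $W=\spn V$ satisfies $W\cap W^\perp=0$, so that $\R^d=W\oplus W^\perp$.
If $M$ is the Gram matrix of $V$, then $My=0$ says that $Vy\in W\cap W^\perp$.
Thus $V$ is nondegenerate exactly when $\ker V=\ker M$.

We use Witt's theorem~\cite[Chapter~III]{artin}: a linear bijection between subspaces of $\R^d$ that preserves $\inner\cdot\cdot$ extends to an element of $G$.
For O($d$) this is just the completion of orthonormal bases.

\begin{lemma}\label{lem.nondeg}
Nondegenerate tuples with the same Gram matrix lie in one $G$-orbit.
If $h$ is equivariant, a single $c\in\R^n$ satisfies $h(V)=Vc$ on all of them.
\end{lemma}

\begin{proof}
Two such tuples $V,V'$ have the same kernel, so $Vy\mapsto V'y$ is a well-defined bijection between their spans.
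It preserves inner products, so $V'=QV$ for some $Q\in G$.
The element of $G$ that is $1$ on $W=\spn V$ and $-1$ on $W^\perp$ fixes $V$, hence fixes $h(V)$.
So $h(V)=Vc$ for some $c$, and then $h(V')=QVc=V'c$.
\end{proof}

For O($d$) every tuple is nondegenerate.
Let $(g_t(M))_t$ be the shortest such $c$ for the Gram matrix $M$, and zero if $M$ is not a Gram matrix.
This proves Theorem~\ref{thm.main}(b).

\paragraph{Lorentz symmetry:}
Polynomial maps need no further argument.
For continuous maps, Lemma~\ref{lem.nondeg} leaves only the degenerate tuples.
Appendix~\ref{app.lorentz} handles these by taking limits.

\section{Examples}\label{sec.examples}

Two maps on Euclidean $\R^3$ show how Lemma~\ref{lem.key} works.

\paragraph{Vector triple product:}
For $h=v_1\times(v_2\times v_3)$ the three divergences are $0$, $2\inner{v_1}{v_3}$ and $-2\inner{v_1}{v_2}$.
The usual expansion $h=\inner{v_1}{v_3}v_2-\inner{v_1}{v_2}v_3$ is therefore the equation $Dh=2h$.
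The monomial $x_{11}x_{13}x_{22}$ of $h_2$ has least weight, and it gives the same factor $\ell+d-a=1+3-2$.

\paragraph{Cross product:}
The map $h=v_1\times v_2$ commutes with rotations, so \eqref{eq.triangular} holds for it, yet $Dh=0$.
Its monomials of least weight lie in $h_3=x_{11}x_{22}-x_{21}x_{12}$, where $\ell=0$ and $a=d$.
This is the only way for $\ell+d-a$ to vanish, and it is the case that the reflection excludes.

\section{How many divergences are needed?}\label{sec.howmany}

The coefficients can be computed without solving a linear system.
This is not needed for Theorem~\ref{thm.main}.

\begin{proposition}
For $h\in H_k$ put $r_0=h$ and $r_j=r_{j-1}-\frac1jDr_{j-1}$. Then
\[
h=\sum_{t=1}^n\Big(\sum_{j=1}^{k+d-1}\frac1j\dv_t r_{j-1}\Big)\,v_t .
\]
\end{proposition}

\begin{proof}
Use the Fischer inner product $(\cdot,\cdot)$, in which the monomials $x^\alpha$ are orthogonal with squared norm $\alpha!$, and extend it to maps by summing over coordinates.
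Multiplication by a variable is adjoint to differentiation in that variable, so $(Dh,h')=\sum_t(\dv_th,\dv_th')$.
Thus $D$ is symmetric, hence diagonalizable, on $H_k$.
The proof of Lemma~\ref{lem.key}, applied to an eigenvector, shows that each eigenvalue has the form $\ell+d-a\in\{1,\dots,k+d-1\}$.
Hence $r_{k+d-1}=0$, and the formula follows by summing the differences $r_{j-1}-r_j$.
\end{proof}

\section{Limitations and caveats}\label{sec.limits}

Like \cite{villar}, we do not claim that the coefficients in (b) and (c) are continuous.
This matters for the Lorentz group.
The proof of \cite[Proposition~8]{villar} shows that \emph{continuous} invariants depend only on the Gram matrix, but this does not cover the coefficients $f_t$.
The gap cannot be filled.

\begin{proposition}\label{prop.counter}
For all $n\ge d\ge2$ there is a continuous Lorentz-equivariant $h$ for which no functions $g_t$ satisfy \eqref{eq.main} everywhere.
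\end{proposition}

\begin{proof}
Let $\psi(a,b)=(a^3+b^3)^{1/3}$.
This function is continuous and nonlinear, and $\psi(sa,sb)=s\,\psi(a,b)$ for all real $s$.
Let $N$ be the Gram matrix of $v_3,\dots,v_d$, and put $\chi=\max(0,1-2\|N+I\|)$, using the operator norm.
The support of $\chi$ lies in the open set $U$ of tuples with $N$ negative definite.
(If $d=2$, then $\chi=1$ and $U$ is everything.)

On $U$, the orthogonal complement of $S=\spn(v_3,\dots,v_d)$ is a plane of signature $(1,1)$.
It contains exactly two lightlike lines, $\R u$ and $\R\bar u$.
For $i=1,2$ write $v_i=a_iu+b_i\bar u+w_i$ with $w_i\in S$, and set
\[
h=\chi\cdot\big(\psi(a_1,a_2)\,u+\psi(b_1,b_2)\,\bar u\big)\ \text{ on }U,
\qquad h=0\ \text{ off }U .
\]
Rescaling or exchanging $u$ and $\bar u$ does not change this value, so $h$ is well defined and equivariant.
It is continuous because $u$ and $\bar u$ can locally be chosen continuously on $U$.

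Now take $u=e_1+e_2$.
The tuples $(au,bu,e_3,\dots,e_d,0,\dots,0)$ all have the same Gram matrix $M$, and $h=\psi(a,b)\,u$ on them.
The first coordinate of \eqref{eq.main} would give $\psi(a,b)=g_1(M)\,a+g_2(M)\,b$ for all $a,b$, which is false.
\end{proof}

\appendix

\section{Continuous maps under the Lorentz group}\label{app.lorentz}

We prove Theorem~\ref{thm.main}(c).
Let $h$ be continuous and Lorentz-equivariant.
Say that $c\in\R^n$ \emph{works} for $V$ if $h(V)=Vc$.
The set of such $c$ depends only on the orbit of $V$.

\paragraph{Invariant coefficients:}
Consider tuples
\begin{equation}\label{eq.split}
V=V_0+u\,y^\top ,
\end{equation}
where $y\in\R^n$, the first row of $V_0$ is zero, and $u$ is a lightlike vector with first coordinate $1$ that is orthogonal to the columns of $V_0$.
Then $V_0$ has the same Gram matrix as $V$, and it is nondegenerate because its span is negative definite.
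Every degenerate $V$, with span $W$, has this form.
Indeed, a nonzero $u\in W\cap W^\perp$ is lightlike, so it can be scaled to have first coordinate $1$, and we let $y^\top$ be the first row of $V$.
In that case $W=\spn V_0\oplus\R u$.

Given \eqref{eq.split}, the vector $\bar u=2e_1-u$ is lightlike, is orthogonal to the columns of $V_0$, and has $\inner u{\bar u}=2$.
Write $h(V)=\alpha u+\beta\bar u+w$ with $w$ orthogonal to $u$ and $\bar u$.
For $s>0$, apply the boost that sends $u\mapsto su$ and $\bar u\mapsto\bar u/s$ and fixes their orthogonal complement:
\[
h(V_0+s\,u\,y^\top)=s\alpha\,u+s^{-1}\beta\,\bar u+w .
\]
The left side tends to $h(V_0)$ as $s\to0$. So $\beta=0$ and $w=h(V_0)$, that is,
\begin{equation}\label{eq.boost}
h(V_0+u\,y^\top)=h(V_0)+\alpha\,u .
\end{equation}
With Lemma~\ref{lem.nondeg}, this shows that $h(V)\in\spn V$ for every $V$.
The shortest $c$ that works for $V$ supplies invariant coefficients $f_t(V)$.

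\paragraph{Dependence on the Gram matrix:}
Fix a Gram matrix $M$.
We need one $c$ that works for all tuples with Gram matrix $M$, apart from the stated exceptions; then $(g_t(M))_t$ can be the shortest such $c$.
If none of these tuples is degenerate, Lemma~\ref{lem.nondeg} suffices.
Otherwise write a degenerate one as in \eqref{eq.split}, and fix the resulting $V_0$.
Put $S=\spn V_0$ and $r=\dim S=\operatorname{rank}M$.
Each degenerate tuple with Gram matrix $M$ has rank $r+1\le d-1$.

\emph{Case $r=d-2$.}
The degenerate tuples span lightlike hyperplanes, so for $n\ge d$ Lemma~\ref{lem.nondeg} again suffices.
If $n<d$, then $n=d-1$ and they have independent columns.
By Witt's theorem they form one orbit, so one $c$ works for all of them.
The tuple $V_0$ is a limit of this orbit, so $c$ works for $V_0$, and hence for all nondegenerate tuples with Gram matrix $M$.

\emph{Case $r\le d-3$.}
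By \eqref{eq.split} and Lemma~\ref{lem.nondeg}, every tuple with Gram matrix $M$ lies in the orbit of some $V_0+u\,y^\top$ with our fixed $V_0$.
Here $u=e_1+p$, where $p$ is a Euclidean unit vector in $T=S^\perp\cap e_1^\perp$, and $\dim T=d-1-r\ge2$.
Any two such $p$ are exchanged by a reflection that fixes $e_1$ and $S$ pointwise.
So the number $\alpha$ in \eqref{eq.boost} depends only on $y$. Call it $\phi(y)$, and note that $\phi(0)=0$.

We claim that $\phi$ is linear.
Let $Y$ be any $n\times2$ matrix, and let $P$ be a $d\times2$ matrix with Euclidean orthonormal columns in $T$.
For nonzero $z\in\R^2$ and $\varepsilon>0$ put
\[
B=e_1z^\top+P\,(zz^\top+\varepsilon I)^{1/2},
\qquad V_{z,\varepsilon}=V_0+B\,Y^\top .
\]
The columns of $B$ are orthogonal to $S$ and have Gram matrix $-\varepsilon I$.
So $V_{z,\varepsilon}$ has negative definite span, and its Gram matrix $M-\varepsilon YY^\top$ does not depend on $z$.
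By Lemma~\ref{lem.nondeg}, one $c_\varepsilon$ works for all $z$, and the first coordinate of $h(V_{z,\varepsilon})$ is $(Yz)^\top c_\varepsilon$.
As $\varepsilon\to0$,
\[
V_{z,\varepsilon}\to V_0+\big(e_1+Pz/|z|\big)(Yz)^\top .
\]
Since $h(V_0)\in S$ has first coordinate zero, continuity and \eqref{eq.boost} give $\phi(Yz)=\lim_{\varepsilon\to0}(Yz)^\top c_\varepsilon$.
This also holds at $z=0$, and it is linear in $z$.
As $Y$ was arbitrary, $\phi(y)=y^\top c$ for some $c$.

It remains to check that this $c$ works. Let $c_0$ work for $V_0$.
If $y^\top$ is a row of $V_0$, then $V_0+u\,y^\top$ annihilates $\ker V_0=\ker M$, so it is nondegenerate and $c_0$ works for it.
Comparing with \eqref{eq.boost} gives $y^\top c=y^\top c_0$.
Hence $V_0c=V_0c_0=h(V_0)$, and \eqref{eq.boost} becomes $h(V_0+u\,y^\top)=(V_0+u\,y^\top)\,c$ for all $u$ and $y$. \qed

\section{Rotations, translations and permutations}\label{app.other}

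The descriptions of equivariant maps for the other groups in \cite{villar} follow by standard reductions.

\paragraph{Rotations:}
An SO($d$)-equivariant $h$ is a combination, with SO($d$)-invariant coefficients, of the $v_t$ and the cross products of $d-1$ of them.
Indeed, if $\dim\spn V\ge d-1$, these vectors span $\R^d$.
Otherwise $h(V)$ is fixed by all rotations of $(\spn V)^\perp$, and so lies in $\spn V$.
In both cases the shortest coefficient vector is invariant.

If $h$ is polynomial, the coefficients can be taken polynomial.
Fix a reflection $R$ and put $h^\pm(V)=\frac12\big(h(V)\pm R\,h(RV)\big)$.
Then $h^+$ and $\det(w_1,\dots,w_d)\,h^-(V)$ are O($d$)-equivariant, the latter as a map of $n+d$ vectors.
Expand both by Theorem~\ref{thm.main}(a), keeping in the second expansion only the terms linear in each $w_i$.
Substitute $w_i=e_{\sigma(i)}$, multiply by $\operatorname{sgn}\sigma$, and average over $\sigma\in S_d$.
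This returns $h^-$.
Terms containing some $\inner{w_i}{w_j}$ vanish.
Each other term becomes a polynomial in the $\inner{v_i}{v_j}$ times either $\det(v_{t_1},\dots,v_{t_d})\,v_t$ or a cross product, according to whether its vector factor was a $v_t$ or a $w_j$.

\paragraph{Translations:}
Suppose that $h$ is equivariant and $h(v_1+w,\dots,v_n+w)=h(V)+\kappa w$ for all $w$, where $\kappa$ is $0$ or $1$.
As in \cite{villar}, write $h(V)=\kappa v_1+h(0,v_2-v_1,\dots,v_n-v_1)$ and apply Theorem~\ref{thm.main} to the $n-1$ differences.
In each of its three cases this gives $h=\sum_tf_t\,v_t$ with $\sum_tf_t=\kappa$, where the $f_t$ are invariant under $G$ and under translations.
They can be taken to be functions of the Gram matrix of the differences, polynomial in case (a), and subject to the exception in case (c).

\paragraph{Permutations:}
For $\sigma\in S_n$ put $V^\sigma=(v_{\sigma(1)},\dots,v_{\sigma(n)})$ and $h^\sigma(V)=h(V^\sigma)$.
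Let $f_t[h]$ denote our coefficients, which are either $\dv_t(D^{-1}h)$ or the entries of a shortest solution.
Then
\[
f_{\sigma(t)}[h^\sigma](V)=f_t[h](V^\sigma).
\]
In the first case this holds because $\dv_{\sigma(t)}(h^\sigma)=(\dv_th)^\sigma$, so that $D$ commutes with $h\mapsto h^\sigma$.
In the second it holds because permuting the entries of a vector preserves its length.

If $h^\sigma=h$ for all $\sigma$, it follows that $f_1$ is symmetric in its last $n-1$ arguments, and that $f_t$ is $f_1$ with $v_t$ moved to the front.
This is \cite[Proposition~10]{villar}.
If maps $h^{(1)},\dots,h^{(n)}$ satisfy $(h^{(i)})^\sigma=h^{(\sigma(i))}$, it follows that $f_{\sigma(t)}[h^{(\sigma(i))}](V)=f_t[h^{(i)}](V^\sigma)$.
This is \cite[Proposition~11]{villar}.

\end{document}
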